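# REPEATED APPLICATION OF THE RANK NEAREST NEIGHBOR RULE AND THE BAYES RISK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply the multi-stage rank nearest neighbor rule for two univariate densities repeatedly to its own output, with no new data and no splitting of the sample. If the number of stages is unlimited, the limiting risk after an odd number $t\ge3$ of passes is at most $1+C/\log t$ times the Bayes risk, where $C$ is an absolute constant. If the densities are continuous almost everywhere, the Bayes risk is attained as the sample size $n$ grows, provided $t\to\infty$ and $t/n\to0$. This conclusion fails in general for every fixed finite number of stages, and it fails for some discontinuous densities.

*Key words.* Classification, rank nearest neighbor rule, repeated relabeling, runs, sharp threshold, density classification.

*AMS classification.* 62H30, 62G20, 60K35.

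## 1. Introduction.

The rank nearest neighbor (RNN) rule for assigning a real observation $Z$ to one of two populations $\pi_1,\pi_2$ is due to Das Gupta and Lin [7], who built on an idea of Anderson [1]. Order the $n$ training observations, and label them 1 or 0 according as they come from $\pi_1$ or $\pi_2$. At stage $j$, look at the $j$th observation to the left of $Z$ and the $j$th to the right. If their labels agree, give $Z$ that label. Otherwise there is a tie, and one moves to the next stage. The $M$-stage rule tosses a fair coin after $M$ ties. The rule with $M=\infty$ will be called *unlimited*. If one side is exhausted, the nearest remaining observation decides, or a coin if none remains. This convention will play no role.

Das Gupta and Lin showed that the limiting total probability of misclassification (PMC) decreases with $M$ to a value $r^{(\infty)}$, which in general exceeds the Bayes risk $r^*$. We ask whether the rule can close this gap by itself, when it is trained on its own decisions.

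There is a direct way to do this, since the input and the output of the rule are objects of the same kind. The input is a string of $n$ labels, which we place at the sites $1,\dots,n$. The output is one label for each block into which the observations cut the line, that is, a string at the sites $\frac12,\frac32,\dots,n+\frac12$. Call this operation a *pass*. A second pass turns the new string into one at $0,1,\dots,n+1$, and so on. For odd $t$, the *$t$-pass RNN rule* gives $Z$ the label found after $t$ passes at the site $k+\frac12$, where $k$ is the number of training observations below $Z$. It uses ranks only, and $t=1$ is the rule of [7].

If the labels were independent after every pass, any $M\ge2$ would lead to the Bayes risk. They are strongly dependent, and this prediction is false for every finite $M$. We show that it is true for $M=\infty$.

Sections 2 and 3 treat the unlimited rule on an infinite Bernoulli sequence. Any majority, however slight, takes over the whole line, and the minority disappears at a stretched exponential rate. In Section 4 we deduce that, for any two densities, the limiting total PMC $r_t$ of the unlimited $t$-pass rule satisfies
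$$r^*\le r_t\le(1+C/\log t)\,r^*\qquad(t=3,5,\dots),$$
with $C$ absolute. This is a bound of the type of Cover and Hart [6], with a factor tending to one. For almost everywhere continuous densities we also show that the total PMC tends to $r^*$ whenever $t\to\infty$ and $t/n\to0$. Section 5 shows that this last result needs both $M=\infty$ and some restriction on the densities.

The multi-stage rule was developed further by Bagui and Pal [2]. The use of a nearest neighbor rule to clean its own training sample goes back to Wilson [18]. Tomek [17] repeated the cleaning, and Koplowitz and Brown [11] allowed relabeling. Penrod and Wagner [13] drew attention to the dependence that editing creates. The multiedit method of Devijver and Kittler [8] addresses it by splitting the sample at random in every round. We know of no earlier proof that a nearest neighbor rule on the line reaches the Bayes risk by iteration on one unsplit sample.

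Sections 2 and 3 are related to the density classification problem of Bušić et al. [5]. For binary cellular automata on the integers that erase finite islands in linear time, Taati [15] proved that the majority wins when it is sufficiently large. Balister et al. [3] studied a non-monotone model in which longer intervals absorb shorter ones, and proved that a sufficiently large advantage wins. Our result covers every majority, but our rule has unbounded range, so it does not settle the finite-range problem of [5]. Sharp threshold theorems were applied to majority dynamics by Mossel, Neeman and Tamuz [12], using the symmetry of a finite graph. Here the growth of the runs takes the place of that symmetry.

Throughout, the training data are independent random samples of sizes $n_1,n_2$ from Lebesgue densities $f_1,f_2$, with $n=n_1+n_2$ and $n_i/n\to\xi_i\in(0,1)$. The total PMC weights the two errors by $\xi_1$ and $\xi_2$. Put
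$$f=\xi_1f_1+\xi_2f_2,\qquad \eta=\xi_1f_1/f,\qquad \rho=\max(\eta,1-\eta),$$
so that $r^*=\int(1-\rho)f$. Until Section 5 all passes use the unlimited rule.

## 2. Repeated passes on a Bernoulli sequence.

Let $x$ be a sequence of labels on $\mathbb Z$ or on $\mathbb Z+\frac12$. For $z$ in the other lattice, let $Sx(z)$ be the common value of $x(z-j+\frac12)$ and $x(z+j-\frac12)$ at the least $j\ge1$ for which they agree. If there is no such $j$, we speak of a *complete tie* and put $Sx(z)=0$. Then $Sx(z)=1$ if and only if
$$\sum_{j\ge1}3^{-j}\{x(z-j+\tfrac12)+x(z+j-\tfrac12)-1\}>0. \tag{2.1}$$
Thus $S$ is increasing. Write $x_t=S^tx_0$, with $x_0$ on $\mathbb Z$. An interval of sites $[a,b]$ consists of the points of the relevant lattice between $a$ and $b$. The first stage of the rule shows, for finite strings as well, that
$$x_s=c\text{ on }[a,b]\quad\Longrightarrow\quad x_{s+j}=c\text{ on }[a+j/2,\ b-j/2]. \tag{2.2}$$

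Under $P_p$ let the $x_0(j)$ be independent with mean $p\in(0,1)$, and put $q=1-p$. Define
$$h_t(p)=P_p[x_t(z)=1],\qquad w_t(p)=P_p[x_t(z)\ne x_t(z+1)].$$
By (2.2), $0<h_t(p)<1$. Each $x_t$ is stationary and ergodic under every nonzero shift, so almost surely all its runs are finite.

Almost surely no $x_t$ has a complete tie. Otherwise, by ergodicity, it would have two. Composing the two reflections shows that $x_t$ would be periodic. Some period $d$ would then have probability one, and ergodicity under the shift by $d$ would make $x_t(z)$ constant, a contradiction.

It follows that $h_t(1-p)=1-h_t(p)$. Induction on $t$ also gives the following property.

**(F)** Almost surely, every finite or infinite sequence that agrees with $x_0$ on a sufficiently long random interval around $z$ has the label $x_t(z)$ at $z$ after $t$ passes.

Call the point midway between two adjacent runs a *wall*. Of the two runs, the one whose label the wall receives in the next pass *wins* it. A run of length $a$ that wins $k$ of its two walls becomes a stretch of length $a-1+k$. So no new run is created, and a run vanishes only if $a=1$ and $k=0$, in which case its neighbors merge. Call a run *doomed* if it loses both walls.

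**Lemma 2.1.** *Almost surely the following hold at every pass.*

(i) *The winner of a wall is at least as long as the loser.*

(ii) *The four walls between five consecutive runs of equal length are not all won from the same side.*

(iii) *A doomed run of length $a$ vanishes after $a$ passes.*

*Proof.* Let the runs be $R_i$, with lengths $a_i$, and let wall $i$ separate $R_i$ from $R_{i+1}$. Let $d\ge0$ be the least integer with $a_{i-d}\ne a_{i+1+d}$. The runs $R_{i-e}$ and $R_{i+1+e}$ have opposite labels for every $e$. Hence the stages tie until the shorter of $R_{i-d},R_{i+1+d}$ is exhausted, and the wall receives the label of the longer. This gives (i).

For (ii), extend the five runs to a maximal string $R_u,\dots,R_v$ of equal lengths. At most one of $u,v$ is infinite. If $i-u+1<v-i$, the deciding comparison at wall $i$ is between $R_{u-1}$ and a run of the string. All such walls therefore receive the same label. Likewise all walls with $i-u+1>v-i$ receive the same label. At most one wall is of neither kind, so two adjacent walls among our four receive the same label. The run between them wins both or loses both.

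For (iii), each neighbor of a doomed run is at least as long as it, and wins a wall. In one pass the doomed run shortens by one and its neighbors do not shorten. If it survives, it is doomed again by (i). ∎

**Lemma 2.2.** *For all $0<p<1$ and $t\ge1$, $w_t(p)\le16/\sqrt t$.*

*Proof.* By the ergodic theorem $w_s$ is the number of runs per site in $x_s$. It is non-increasing in $s$. Fix an integer $L$ and suppose $w_s\ge2/L$. Call a run short if its length is at most $L$. The other runs have density at most $1/L$, so the short runs have density at least $w_s/2$.

Start at a short run. Unless it is doomed, cross a wall that it wins, and continue in that direction until a doomed run is reached. Each wall crossed is won by the run being left. By Lemma 2.1, the lengths along the way never increase, and they drop at least once in any four steps. The walk therefore ends at a short doomed run in fewer than $4L$ steps.

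Each end point arises from at most $8L$ starting points, so the short doomed runs have density at least $w_s/(16L)$. No two are adjacent, and each vanishes within $L$ passes, removing its two walls. Hence
$$w_{s+L}\le\Big(1-\frac1{8L}\Big)w_s\qquad\text{if }w_s\ge 2/L. \tag{2.3}$$

Since $(1-1/(8L))^{8L}<\frac12$, it follows that $w_s\le4/L$ implies $w_{s+8L^2}\le2/L$. Start from $w_0\le1$ and take $L=4,8,\dots,2^k$ in turn. This gives $w_t\le2^{1-k}$ for $t\ge11\cdot4^k$. So $w_t\le2\sqrt{44/t}$ for $t\ge176$. For smaller $t$ the assertion is trivial. ∎

Lemma 2.2 says that $x_t(z)$ is nearly unchanged when the initial labels are shifted by one site. Since no coins are involved, this forces every single initial label to have little influence on it. Write $\operatorname{logit}u=\log\{u/(1-u)\}$.

**Theorem 2.1.** *There is an absolute constant $\kappa>0$ such that, for $t\ge1$ and $\frac12\le p'\le p<1$,*
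$$\operatorname{logit}h_t(p)-\operatorname{logit}h_t(p')\ge\max\{\operatorname{logit}p-\operatorname{logit}p',\ \ 2\kappa(p-p')\log t\}. \tag{2.4}$$
*In particular, $h_t(p)\ge p$ and $1-h_t(p)\le t^{-\kappa(2p-1)}$.*

*Proof.* Let $g$ be a non-constant increasing $\{0,1\}$-valued function of finitely many initial labels. Put $\mu=E_pg$ and $c_j=\operatorname{Cov}_p(g,x_0(j))$. Thus $c_j$ is $pq$ times the probability that changing $x_0(j)$ changes $g$. Russo's formula and the Efron–Stein inequality state that
$$\frac{d\mu}{dp}=\frac1{pq}\sum_jc_j,\qquad \mu(1-\mu)\le\sum_jc_j .$$
Talagrand [16, Theorem 1.1] proved that, with $K$ absolute,
$$\mu(1-\mu)\le K\log\frac2{pq}\ \sum_j\frac{c_j}{\log(1/c_j)} .$$
Since $pq\log(2/pq)<1$, these give
$$\frac d{dp}\operatorname{logit}\mu\ge\max\Big\{\frac1{pq},\ \frac1K\log\frac1{\max_jc_j}\Big\}. \tag{2.5}$$

Let $\tilde g$ be $g$ shifted by one site, and let $w=P_p[g\ne\tilde g]$. Apply Bessel's inequality, for the orthonormal variables $(x_0(j)-p)/\sqrt{pq}$, to $g-\mu$ and to $g-\tilde g$. We get
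$$\sum_jc_j^2\le\frac1{16},\qquad\sum_j(c_j-c_{j+1})^2\le\frac w4 .$$
By the Cauchy–Schwarz inequality,
$$c_j^2=\sum_{i\ge j}(c_i-c_{i+1})(c_i+c_{i+1})\le\frac{\sqrt w}4 .$$
So the second term in (2.5) is at least $(4K)^{-1}\log(16/w)$.

Now let $g_m$, for $m\ge t$, be the value of $x_t(t/2)$ when the initial labels outside $[-m,m]$ are replaced by zeros. It is increasing by (2.1) and non-constant by (2.2). By (F), $g_m\to x_t(t/2)$ almost surely under every $P_p$. Its $\mu$ and $w$ therefore tend to $h_t$ and $w_t$. Integrate (2.5) from $p'$ to $p$ and let $m\to\infty$. Fatou's lemma and Lemma 2.2 give (2.4) with $\kappa=1/(16K)$. For the last assertions take $p'=\frac12$, where $h_t=\frac12$. ∎

## 3. Stability of the majority label.

Fix $p\in(\frac12,1)$. One pass can look arbitrarily far, so Theorem 2.1 does not yet exclude that a distant region with the opposite majority upsets the outcome. We now exclude this. We use Harris's inequality [9]: increasing events are positively correlated under $P_p$. In particular, finitely many increasing events of positive probability have an intersection of positive probability.

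Call $u\in\mathbb Z$ a *seed* if $x_s=1$ on $[u-s/2,\ u+s/2]$ for every $s\ge0$.

**Lemma 3.1.** *The origin is a seed with positive probability.*

*Proof.* Let $N_t$ be the number of zeros of $x_t$ in $[-2t,2t]$. By Theorem 2.1, $\sum_tE_pN_t/t^2<\infty$. Hence for some $t_0\ge2$ the increasing event
$$\sum_{t\ge t_0}N_t/t^2<1/9 \tag{3.1}$$
has positive probability. So does its intersection with the event that $x_0=1$ on $[-t_0,t_0]$.

On this intersection the seed condition holds for $s\le t_0$, by (2.2). Suppose it holds at some $s\ge t_0$ and fails at $s+1$. It must fail at an end point, say $(s+1)/2$. This point is then a wall of $x_s$ lost by a run of at least $s+1$ ones. By Lemma 2.1(i), $x_s=0$ on $[s/2+1,\ 3s/2+1]$. By (2.2), $N_t\ge s/2$ for $s\le t\le3s/2$. These values of $t$ contribute at least $(s/2)^2/(3s/2)^2=1/9$ to (3.1), a contradiction. ∎

Call $a\in\mathbb Z$ a *left shield* if
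$$\sum_{i=0}^{m-1}x_s(a+s/2+i)>m/2\qquad\text{for all }s\ge0,\ m\ge1. \tag{3.2}$$
Define a *right shield* by reflection.

**Lemma 3.2.** *The origin is a left shield with positive probability, and likewise a right shield.*

*Proof.* Let $y(v)$ indicate that $[v,v+s_0]$ contains a seed. By Lemma 3.1 and ergodicity, we can fix $s_0$ so that $E_py(v)>\frac12$. For every $s\ge s_0$ we have $x_s(v+s/2)\ge y(v)$. The finitely many sequences $x_s$ with $s<s_0$ also have means exceeding $\frac12$, by Theorem 2.1.

By the ergodic theorem there is therefore an $L$ such that, with positive probability, the inequality in (3.2) holds at $a=0$ for all $s$ and all $m\ge L$. It holds for all $s$ and all $m<L$ if $0,\dots,L-1$ are seeds. All these events are increasing, and Harris's inequality completes the proof. ∎

**Lemma 3.3.** *Let $a$ be a left shield and $b>a$ a right shield of $x_0$. If a finite or infinite sequence $x_0'$ agrees with $x_0$ on $[a,b]$, then $x_s'=x_s$ on $I_s=[a+s/2,\ b-s/2]$ for all $s\le b-a$.*

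*Proof.* Assume this for $s$, and take $z\in I_{s+1}$. Suppose that all the stages at $z$ whose two sites lie in $I_s$ are ties. The sites they examine form an initial or a final segment of $I_s$, on which exactly half the labels are ones. This contradicts the definition of a shield. So the decision at $z$ is reached inside $I_s$, where the two sequences agree. ∎

The next two lemmas are deterministic and apply to finite or infinite sequences.

**Lemma 3.4.** *Suppose finitely many disjoint intervals of sites all carry the same label, each has more than $\beta$ sites, and consecutive ones are separated by at most $\beta$ sites. Let $a$ and $b$ be the first and last of their sites. After any number $s\ge\beta$ of passes, all of $[a+s/2,\ b-s/2]$ carries that label.*

*Proof.* Merge intervals that touch. Consider the point between an interval $J$ and an adjacent separating stretch of $g\le\beta$ sites. At each of the stages $1,\dots,g+1$, one of the two sites examined lies in $J$. At stage $g+1$ the other lies in the next interval. So the point receives the common label.

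Thus, while two or more intervals remain, a pass shortens each separating stretch by one, shortens no interval, and moves the two outer ends inward by $\frac12$. Once a single interval remains, use (2.2). ∎

Lemma 3.4 lets a thin set of zeros fill a long interval. Related hierarchical examples for cellular automata are in [10]. Fix $\lambda\ge100$. A *pattern of order* 0 is a half-open real interval of length $\lambda$. A pattern of order $k+1$ consists of four patterns of order $k$ in a row, together with three spaces between them, each half as long as a pattern of order $k$. A pattern of order $k$ has length $\ell_k=(11/2)^k\lambda$. Its *core*, the union of its $4^k$ patterns of order 0, has measure $(8/11)^k\ell_k$.

**Lemma 3.5.** *Represent the sites of a sequence, in order, by points of the line, and fix a pattern of order $k$. Suppose that each of its sub-patterns and spaces contains a number of points within 2 percent of its length, and that all points in the core have label 0. Let $[a,b]$ be the sites represented in the pattern. Then $x_s=0$ on $[a+s/2,\ b-s/2]$ for every $s\ge\ell_k/6$.*

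*Proof.* For $k=0$ this is (2.2). Consider a pattern of order $k+1$ after $\lceil\ell_k/6\rceil\le0.19\,\ell_k$ passes. By induction there are four intervals of zeros, each with at least $0.79\,\ell_k$ sites, separated by at most $0.70\,\ell_k$ sites. Apply Lemma 3.4, noting that $(0.19+0.70)\ell_k<\ell_{k+1}/6$. ∎

For a positive integer $D$, let $G(D)$ be the following event: every finite or infinite sequence $x_0'$ that is defined on $[-3D,3D]$, and is at least $x_0$ there, has $x_D'=1$ on $[-D,D]$. This event depends only on the labels of $x_0$ in $[-3D,3D]$.

**Theorem 3.1.** *Let $\frac12<p<1$. Then $P_p[G(D)]\to1$ as $D\to\infty$. Moreover, there are positive constants $c,c'$, depending on $p$, such that*
$$\exp(-c't^{5/6})\le1-h_t(p)\le\exp(-c\,t^{1/4})\qquad(t\ge1). \tag{3.3}$$
*In particular, almost surely each site receives the label 0 only finitely often.*

*Proof.* By Lemmas 3.1 and 3.2 and the ergodic theorem, the following hold with probability tending to one: $[-3D,-2D]$ contains a left shield, $[2D,3D]$ contains a right shield, and every point of $[-D,D]$ is within $D/2$ of a seed.

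Given $x_0'$ as in the definition of $G(D)$, let $x_0''$ equal $x_0'$ on $[-3D,3D]$ and $x_0$ elsewhere. Since $x_0''\ge x_0$, the seeds and shields of $x_0$ are seeds and shields of $x_0''$. Lemma 3.3 gives $x_D'=x_D''=1$ on $[-D,D]$. Thus $\delta(D)=1-P_p[G(D)]\to0$.

We improve this by a renormalization of a familiar kind (compare [15]). Let $G_j$ be the translate of $G(D)$ by $jD$, for $|j|\le33$. The events $G_j$ and $G_{j'}$ are independent when $|j-j'|\ge7$. So, outside an event of probability $67^2\delta(D)^2$, all $j$ for which $G_j$ fails lie among seven consecutive integers.

In that case, take any $x_0'$ that is at least $x_0$ on $[-36D,36D]$. Then $x_D'=1$ on $[-33D,33D]$, except possibly in one closed interval $W$ of length $6D$. If $W$ misses $[-18D,18D]$, apply (2.2). Otherwise $W$ has at least $9D$ ones on each side, and we apply Lemma 3.4 with $\beta=7D$. In both cases $x'_{12D}=1$ on $[-12D,12D]$. Hence
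$$\delta(12D)\le67^2\,\delta(D)^2. \tag{3.4}$$

Choose an integer $D_0$ with $67^2\delta(D)\le e^{-1}$ for all $D\ge D_0$. By (3.4), $\delta(12^kD)\le\exp(-2^k)$ for these $D$. For large $t$, let $k$ be the largest integer with $12^kD_0\le t$, and put $D'=12^k\lfloor t/12^k\rfloor$. Then $t/2\le D'\le t$, and on $G(D')$ we have $x_t=1$ on $[-D'/2,D'/2]$. Since $2^k\ge(t/12D_0)^{1/4}$, the upper bound follows for large $t$.

For the lower bound let $t\ge22$ and $\lambda=100$, and let $k$ be the largest integer with $\ell_k\le6t$. Then $\ell_k>12t/11\ge t+2$. The integers satisfy the counting condition of Lemma 3.5. So if all the integers in the core of a fixed pattern of order $k$ have label 0, a fixed site has label 0 in $x_t$. There are at most $101\cdot4^k\le101\,t^{5/6}$ such integers, whence $1-h_t(p)\ge q^{101t^{5/6}}$.

Small $t$ are covered by adjusting the constants. The last assertion follows from the Borel–Cantelli lemma. ∎

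## 4. Limiting PMC's of the unlimited $t$-pass RNN rule.

Let $\varphi_n(z)$ be the conditional probability that the rule assigns $Z$ to $\pi_1$, given $Z=z$. The total PMC is
$$\int\{\eta(1-\varphi_n)+(1-\eta)\varphi_n\}\,f\,dz. \tag{4.1}$$
Put $h_t(0)=0$ and $h_t(1)=1$.

**Theorem 4.1.** *Let $f_1,f_2$ be arbitrary densities, and let $t$ be odd and fixed. Then $\varphi_n(z)\to h_t(\eta(z))$ for almost all $z$ with $f(z)>0$, and the total PMC tends to*
$$r_t=r^*+\int(2\rho-1)\{1-h_t(\rho)\}\,f\,dz. \tag{4.2}$$
*For $t\ge3$, with $\kappa$ as in Theorem 2.1,*
$$r^*\le r_t\le\Big(1+\frac4{\kappa\log t}\Big)r^*. \tag{4.3}$$

*Proof.* Let $z$ be a Lebesgue point of both densities, with $f(z)>0$. Center the two samples at $z$ and magnify them by $n$. They converge in law to independent Poisson processes of constant rates $\xi_1f_1(z)$ and $\xi_2f_2(z)$. Hence, for each $m$, the labels of the $m$ nearest observations on each side of $z$ converge in law to independent labels with mean $\eta(z)$. Property (F), or (2.2) when $\eta(z)$ is 0 or 1, gives the limit of $\varphi_n(z)$. Dominated convergence in (4.1) gives (4.2).

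If $\rho\le\frac34$, Theorem 2.1 gives
$$(2\rho-1)\{1-h_t(\rho)\}\le(2\rho-1)\,t^{-\kappa(2\rho-1)}\le\frac1{\kappa\log t}\le\frac{4(1-\rho)}{\kappa\log t}.$$
If $\frac34<\rho<1$, use the second bound of (2.4) on $[\frac12,\frac34]$ and the first on $[\frac34,\rho]$. Then
$$1-h_t(\rho)\le3\,t^{-\kappa/2}\,\frac{1-\rho}\rho\le\frac{4(1-\rho)}{\kappa\log t}.$$
Integration gives (4.3). ∎

Since $h_1(p)=p^2/(p^2+q^2)$, the value $r_1$ is the $r^{(\infty)}$ of [7]. To let $t$ grow with $n$, we need a comparison with independent labels over a longer range.

**Lemma 4.1.** *Suppose both densities are continuous at $z$, $f(z)>0$, and $p<\eta(z)$. For each $\varepsilon>0$ there is a $c>0$ with the following property. For all large $n$, outside an event of probability $\varepsilon$, the $\lfloor cn\rfloor$ nearest observations on each side of $z$ exist, and under a suitable coupling their labels dominate independent labels of mean $p$. If instead $p>\eta(z)$, the same holds with the domination reversed.*

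*Proof.* Choose an open interval $I$ around $z$ so small that $\int_I(f_1+f_2)<\varepsilon/2$, that $f$ is bounded away from zero on $I$, and that $n_1f_1/(n_1f_1+n_2f_2)\ge p$ on $I$ for large $n$.

The total variation distance between the binomial law with parameters $(m,u)$ and the Poisson law with mean $mu$ is at most $u$ [4]. So, outside an event of probability $\varepsilon/2$, the two samples in $I$ can be identified with independent Poisson processes of intensities $n_if_i$. Given the pooled points of these processes, the labels are independent, with means at least $p$. For small $c$, each side of $z$ in $I$ contains at least $cn$ points with probability tending to one. The reversed case is symmetric. ∎

**Theorem 4.2.** *Suppose $f_1$ and $f_2$ are continuous almost everywhere. If $t_n$ is odd, $t_n\to\infty$ and $t_n/n\to0$, then the total PMC of the unlimited $t_n$-pass RNN rule tends to $r^*$.*

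*Proof.* Let $z$ be a continuity point of both densities, with $f(z)>0$ and $\eta(z)>\frac12$. Take $p\in(\frac12,\eta(z))$, and renumber the sites so that the block containing $z$ is at $\frac12$.

By Lemma 4.1, for large $n$ and outside an event of probability $\varepsilon$, the sample labels on $[-3t_n,3t_n]$ dominate a sequence $x_0$ with law $P_p$. If $G(t_n)$ also occurs, the site $\frac12$ has label 1 after $t_n$ passes, whatever the rest of the sample may be. Thus
$$\varphi_n(z)\ge P_p[G(t_n)]-\varepsilon ,$$
and $\varphi_n(z)\to1$ by Theorem 3.1. By symmetry $\varphi_n(z)\to0$ when $\eta(z)<\frac12$. Now use dominated convergence in (4.1). ∎

## 5. Finitely many stages, and discontinuous densities.

First let each pass use the $M$-stage rule, with an independent fair coin at every site and pass.

**Theorem 5.1.** *Let $M<\infty$ be fixed, and suppose $f_1,f_2$ are continuous almost everywhere. For any odd $t_n$ with $t_n/n\to0$, the lower limit of the total PMC of the $M$-stage $t_n$-pass rule is at least*
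$$r^*+\int(2\rho-1)(1-\rho)^M f\,dz. \tag{5.1}$$
*This exceeds $r^*$ unless $\eta\in\{0,\frac12,1\}$ almost everywhere under $f$.*

*Proof.* Start the $M$-stage passes from an infinite sequence with law $P_p$. Let $u_m(t)$ be the probability that $m$ given consecutive sites all have label 0 after $t$ passes.

Consider $M+1$ consecutive sites and the $M$ points between them. If all the sites have label 0, all the points receive 0. If only the first site or only the last has label 1, all the points receive 0 with conditional probability at least $\frac12$, because no stage at the one wall can decide for 1. Each of these two configurations has probability $u_M(t)-u_{M+1}(t)$. Hence
$$u_M(t+1)\ge u_{M+1}(t)+\{u_M(t)-u_{M+1}(t)\}=u_M(t). \tag{5.2}$$
So a given site has label 0 with probability at least $q^M$, for every $t$.

For fixed coins, the label after $t$ passes is an increasing function of the initial labels within distance $Mt$. At a continuity point $z$ with $f(z)>0$ and $\frac12<\eta(z)<1$, apply Lemma 4.1 with $p>\eta(z)$, and then let $p\downarrow\eta(z)$. This gives $\liminf\{1-\varphi_n(z)\}\ge(1-\eta(z))^M$. The case $\eta(z)<\frac12$ is symmetric, and Fatou's lemma gives (5.1). ∎

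We return to the unlimited rule. Theorem 4.1 shows that $r_t\to r^*$ for all densities. Nevertheless, no choice of $t_n$ as in Theorem 4.2 works for all densities at once.

**Theorem 5.2.** *Let $t_n$ be odd, with $t_n\to\infty$ and $t_n/n\to0$. There are densities $f_1,f_2$ and weights $\xi_1,\xi_2$ with $r^*=0$ such that, for $n_2=\lfloor n\xi_2\rfloor$, the total PMC of the unlimited $t_n$-pass rule exceeds $\frac34$ for infinitely many $n$.*

*Proof.* For each $k\ge15$ we choose a large $n=n(k)$, increasing in $k$, and take $\lambda$ so that $\ell_k=6t_n$. Lay $\lfloor n/\ell_k\rfloor$ patterns of order $k$ side by side in $[0,n]$. Let $A_k\subset[0,1]$ be the union of their cores, divided by $n$. Put $A=\bigcup_{k\ge15}A_k$ and
$$\xi_2=|A|\le\sum_{k\ge15}(8/11)^k<0.04 .$$
Let $f_2$ be uniform on $A$ and $f_1$ uniform on $[0,1]\setminus A$. Then $f$ is uniform on $[0,1]$ and $r^*=0$.

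Multiply the observations by $n$. Whatever $A$ may be, the number of them in a subinterval of $[0,n]$ has mean within 1 of its length, and variance at most its mean. For fixed $k$, a pattern has a fixed number of sub-patterns and spaces, each of length at least $\lambda/2$, and $\lambda\to\infty$ with $n$. By Chebyshev's inequality we can therefore choose $n(k)$, without reference to $A$, so that $\lambda\ge100$, $\ell_k/n\le1/k$, and each given pattern satisfies the counting condition of Lemma 3.5 with probability at least $1-1/k$. All observations in its core have label 0.

Suppose $nz$ lies in one of the patterns, at distance at least $0.6\,t_n$ from both its ends. With probability tending to one as $k\to\infty$, uniformly in such $z$, the pattern contains at least $t_n/2+1$ observations on each side of $nz$. Lemma 3.5, with $s=t_n$, then shows that $\varphi_n(z)\to0$ uniformly in these $z$. They form a set of measure tending to $\frac45$. Along $n(k)$ the total PMC is thus at least $\frac45-|A|-o(1)$, which eventually exceeds $\frac34$. ∎

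**Note 1.** Theorems 4.1, 4.2 and 5.1 also hold for a labeled sample drawn from the mixture with weights $\xi_1,\xi_2$. It suffices to condition on the two class counts.

**Note 2.** We do not know whether $1/\log t$ in (4.3) can be replaced by a negative power of $t$, or what the true exponent in (3.3) is. No advantage is claimed over voting among a growing number of neighbors, which is universally consistent [14].

**Note 3.** One could instead relabel each observation in place by its deleted classification, in the sense of [7, Section 4]. That operation can create new runs, so Lemma 2.2 does not apply to it, and it is not covered here.
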